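# A Sharp Counting Rule for the Identifiability of Mixed Covariance Kernels in Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance kernels in Gaussian process regression (GPR) are commonly built as sums of products of simple kernels, and each summand is interpreted as a separate effect. We determine when a finite design identifies such a decomposition. The factors may be radial basis, Matérn, periodic, rational quadratic and cosine kernels, and the periods and the noise variance may be unknown. On every design with more distinct distances than unknown parameters, almost every parameter value is globally identifiable, up to relabeling and the usual aliasing of frequencies. The structure of the kernel is identified as well, among all structures with no more parameters. The threshold is sharp. We also treat known periods and give explicit identifiable and non-identifiable designs.

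**Keywords:** Compositional kernel, finite design, Gaussian process, generic identifiability, spectral mixture.

## 1. Introduction

Much of the appeal of Gaussian process regression (GPR) comes from combining kernels. Trends, seasonal patterns and local variation are separated in this way in the Mauna Loa model of Rasmussen and Williams (2006) and the birthday model of Gelman et al. (2013). Spectral mixture kernels (Wilson and Adams, 2013) and automatic kernel search (Duvenaud et al., 2013) extend the practice to many terms and to an unknown structure.

The distribution of the data depends on the kernel only through its values at the distances between the design points. The fitted terms can therefore be interpreted only if these values determine them. For this there must be at least as many distinct distances as parameters. It is much less clear that any count suffices, because the equations are transcendental and oscillating, and the distances are often highly regular.

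We prove that one additional distance suffices on every design, for almost every true parameter. The competing parameter is unrestricted, and it may belong to a different kernel structure with no more parameters. The number of terms is arbitrary, and the additional distance cannot be dispensed with in general.

The closest earlier work is Kim and Lee (2021), who posed the finite-design problem. They treated two four-parameter models, at all parameter values: a sum of two radial basis function (RBF) kernels, and an RBF kernel plus a periodic kernel of known period. Guerrier and Molinari (2016) studied sums of exponential or Gaussian covariances. Chen et al. (2023) and Qaqish and Li (2025) studied Matérn mixtures and holomorphic kernels through equivalence of Gaussian measures, which concerns the whole process rather than a finite design.

For an analytic model with $r$ parameters, Sontag (1996, 2002) showed that $r+1$ generic experiments identify a given parameter and $2r+1$ identify all parameters. Sontag (2026) allows $r$ of the experiments to be prescribed, under a Jacobian hypothesis. These results need at least one generically chosen distance, so they do not apply to equally spaced data. Our theorem has no such requirement. It is the analogue for GPR of generic identifiability below the Ledermann bound in factor analysis (Bekker and ten Berge, 1997).

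The proof borrows three ideas. Lemma 5 is a real-analytic version of the Hessian criterion for secant varieties (Chiantini and Ciliberto, 2002; Chiantini et al., 2014). The limit in Lemma 3 is in the spirit of Draisma (2008). Lemma 8 uses Jennrich's simultaneous diagonalization (Harshman, 1970). The main new steps are to verify the Hessian criterion on an arbitrary set of distances, and to recover the factors of a product from the differential equations they satisfy.

Section 2 sets up the models and states the results, and Section 3 proves them. Section 4 contains examples, and Section 5 discusses the scope of the results.

## 2. Identifiability of Mixed Kernel Models on a Finite Design

### 2.1 Notation

Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct, and let
$$y_i=f(x_i)+\epsilon_i,\qquad f\sim GP(0,K),\qquad \epsilon_i\overset{iid}{\sim}N(0,\sigma_0^2),\quad \sigma_0^2>0.$$
The kernel $K$ is a function of the distance $t$. It is built from the following factors, whose parameters $a,b,c$ are positive.

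| Factor | Formula |
|---|---|
| RBF | $\exp(-at^2)$ |
| Matérn | $M_\nu(ct)$, where $M_\nu(x)=2^{1-\nu}x^\nu\mathcal K_\nu(x)/\Gamma(\nu)$ |
| Periodic | $\exp\{b(\cos ct-1)\}$ |
| Rational quadratic (RQ) | $(1+ct^2)^{-b}$ |
| Cosine | $\cos ct$ |

Here $\mathcal K_\nu$ is the modified Bessel function. The smoothness $\nu$ is part of the type of a Matérn factor, and is taken from a fixed countable subset of $(0,\infty)$. Periodic and cosine factors are used when $d=1$, and their parameter $c$ is called a *frequency*.

A *term* is $w\varphi(\eta)$, where $w>0$ and $\varphi$ is a nonempty product of

- at most one RBF or Matérn factor,
- at most one cosine factor, and
- any number of periodic and RQ factors.

Each factor has its own parameters, and together they form $\eta\in(0,\infty)^q$. A *structure* specifies the types of the factors in each of $m$ terms. Its kernels are
$$K_\theta=\sum_{k=1}^m w_k\varphi_k(\eta_k),\qquad \theta=(w_k,\eta_k)_{k\le m}\in(0,\infty)^r,\qquad r=\sum_{k=1}^m(q_k+1).$$
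The model is *mixed* if $m\ge2$.

Put $X=\{\|x_i-x_j\|:1\le i,j\le n\}$. Let $T=X$ if $\sigma_0^2$ is known, and $T=X\setminus\{0\}$ otherwise. The distribution of $y$ determines $K_\theta$ on $T$. Once the weights are identified, so is $\sigma_0^2=\operatorname{Var}(y_1)-\sum_kw_k$.

Two parameters are *equivalent* if one is obtained from the other by reordering terms and factors, and by replacing frequencies $c$ with $|c+\Omega|$, where $\Omega t\in2\pi\mathbb Z$ for all $t\in T$. Such a replacement does not change the kernel matrix of the factor. If $T$ generates a lattice $h\mathbb Z$, it is ordinary aliasing, and is removed by requiring $c\le\pi/h$. If $T$ lies in no lattice, we call it *incommensurable*, and equivalence is just relabeling.

### 2.2 The counting rule

**Theorem 1 (Identifiability of parameters and structure).** *Fix any design and any mixed structure with $r$ parameters, and suppose that $|T|\ge r+1$. Then Lebesgue almost every $\theta$ has the following property. If $\hat K_{\hat\theta}$ is a kernel of any structure with at most $r$ parameters and $\hat K_{\hat\theta}=K_\theta$ on $T$, then the two structures coincide and $\hat\theta$ is equivalent to $\theta$.*

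Whether or not the noise variance is known, the hypothesis says that $|X|$ exceeds the total number of unknown parameters. On the line, any $r+2$ points satisfy it. If all pairwise distances differ, $n(n-1)/2\ge r+1$ is enough, so about $\sqrt{2r}$ points suffice.

**Theorem 2 (Sharpness).** *Fix any design and any structure with $r$ parameters.*

1. *If $|T|<r$, almost every $\theta$ lies on a curve of parameters that give the same distribution of $y$.*
2. *If $|T|=r$, almost every $\theta$ is locally identifiable. If in addition the structure contains a frequency and $T$ is incommensurable, then for almost every $\theta$ infinitely many inequivalent parameters give the same distribution of $y$.*

Thus, for a mixed model with an unknown period on an incommensurable design, $|T|\ge r+1$ is necessary and sufficient for identifiability almost everywhere. This is the form of identifiability that Bayesian kernel selection needs.

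**Corollary 1 (Posterior consistency).** *Put a prior on the mixed structures with $r<|T|$, and a prior density on the unknown parameters of each. Given independent replicates of $y$, the posterior distribution of the structure and of the equivalence class of $\theta$ is consistent at prior-almost every true value.*

A known period may resonate with the design, and then counting distances is not enough. Consider
$$K_\theta=\sum_{k=1}^m w_k\exp(b_k\psi_k),\tag{1}$$
where each $\psi_k(t)$ is $-t^2$ or $\cos(2\pi t/p_k)-1$ with $p_k$ known. Let $S_k$ be the space of functions on $T$ that are constant on the level sets of $\psi_k$. For $I\subset\{1,\dots,m\}$, put $d(I)=\dim\sum_{k\in I}S_k$.

**Theorem 3 (Known periods).** *If $d(I)>2|I|$ for every nonempty $I$, then for almost every $\theta$ in model (1), the values of $K_\theta$ on $T$ determine its $m$ terms on $T$ up to order. If $d(I)<2|I|$ for some $I$, almost every $\theta$ fails to be locally identifiable.*

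## 3. Proofs

Functions of $t$, such as $1,t,t^2$, are regarded as vectors in $\mathbb R^T$, and $\langle\cdots\rangle$ denotes linear span. Hats refer to the competing model. A nonzero analytic function on a connected open set vanishes only on a closed null set. We say *generic* for "outside a closed null set".

### 3.1 Proof of Theorem 1

Write $\Phi(\theta)=K_\theta|_T$. A *correspondence* is an analytic diffeomorphism $\theta\mapsto\hat\theta$ between nonempty open sets of parameters such that $\hat\Phi(\hat\theta)=\Phi(\theta)$.

Lemma 1 reduces the theorem to a statement about correspondences. Lemmas 2–5 show that a correspondence matches the two kernels term by term, and Lemmas 6–8 show that it matches them factor by factor.

**Lemma 1.** *Suppose that $d\Phi$ has rank $r$ generically and that $\hat r\le r$. There is a countable family of correspondences with connected domains such that, for almost every $\theta$, each solution of $\hat\Phi(\hat\theta)=\Phi(\theta)$ is the image of $\theta$ under one of them.*

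*Proof.* Cover almost all $\theta$ by countably many open sets $O$, on each of which $\pi\Phi$ is a diffeomorphism for some coordinate projection $\pi:\mathbb R^T\to\mathbb R^r$. By Sard's theorem, $\pi\Phi(\theta)$ is a regular value of $\pi\hat\Phi$ for almost every $\theta\in O$. If $\hat r<r$, there is then no solution.

If $\hat r=r$, cover the regular points of $\pi\hat\Phi$ by countably many open sets $\hat O$ on which it is a diffeomorphism. Every solution equals $h(\theta)$ for one of the maps $h=(\pi\hat\Phi|_{\hat O})^{-1}\pi\Phi$. On each connected component of the domain of $h$, the analytic map $\hat\Phi h-\Phi$ vanishes either identically or on a null set. The components of the first kind give the family. ∎

We need a few facts about the Matérn factor. Put $\mu=\nu^2-\frac14$. By Bessel's equation, $u=(\log M_\nu)'+(\frac12-\nu)/x$ satisfies
$$u'+u^2=1+\mu/x^2.\tag{2}$$
By Hankel's expansion (Olver et al., 2010, §10.40), $u$ has a termwise differentiable asymptotic series $-1-\mu/(2x^2)+\cdots$ in powers of $1/x$. In particular, $(\log M_\nu)'\to-1$ and $(\log M_\nu)''\to0$ as $x\to\infty$. If $\nu\ne\frac12$, the series does not terminate, because the square of its last term could not cancel in (2).

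Write periodic and RQ factors as $\exp\{b\psi(c)\}$, where
$$\psi(c)=\cos ct-1\quad\text{or}\quad\psi(c)=-\log(1+ct^2).\tag{3}$$

**Lemma 2.**

1. *If an analytic curve $z(c)$ in $\mathbb R^T$ spans at least $k$ dimensions modulo a subspace $U$, then $z,z',\dots,z^{(k-1)}$ are independent modulo $U$ for generic $c$.*
2. *Each of the curves in (3), and each of $t\tan ct$, $t\tanh ct$ and $\partial_c\log M_\nu(ct)$ with $\nu\ne\frac12$, spans $\mathbb R^T$ modulo $\langle1\rangle$.*

*Proof.* For part 1, choose $k$ functionals vanishing on $U$ whose compositions with $z$ are linearly independent. Their Wronskian is not identically zero.

For part 2, suppose that $\sum_t\gamma_tz(c;t)=0$ on an interval. All the curves vanish at $t=0$. Expand at $c=0$, or at $c=\infty$ in the Matérn case. This gives $\sum_{t>0}\gamma_tt^j=0$ for infinitely many integers $j$, so $\gamma_t=0$ for $t>0$. If also $\sum_t\gamma_t=0$, then $\gamma=0$. ∎

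Part 1 can be applied successively to several curves with separate parameters. Their derivatives are then jointly independent at one point, and hence generically.

**Lemma 3.** *Let $\varphi$ be the product in a term, with $q$ parameters, and let $U\subset\mathbb R^T$ be any subspace.*

1. *If $\operatorname{codim}U\ge q+1$, then $\varphi,\partial_1\varphi,\dots,\partial_q\varphi$ are generically independent modulo $U$.*
2. *If $\operatorname{codim}U\ge q+2$, then generically there is a functional $\gamma$, vanishing on $U$ and on these vectors, such that the matrix $(\gamma(\partial_i\partial_j\varphi))$ is nonsingular.*

*Proof.* For part 2, choose a surjection $A:\mathbb R^T\to\mathbb R^{q+2}$ vanishing on $U$, and put
$$H_{ij}=\det[A\varphi,A\partial_1\varphi,\dots,A\partial_q\varphi,A\partial_i\partial_j\varphi].$$
It suffices to show that $\det H$ is not identically zero. It is entire in the frequency of a cosine factor, so we may replace $\cos ct$ by $\cosh ct$. All factors are then positive.

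Call the Matérn factor *leading*. If there is none, the cosh factor, if present, is leading. If both occur, call the cosh factor *extra* and let $\eta_q$ be its parameter.

Define $\varphi_\lambda$ by multiplying $a$, every $b_j$, and the parameter of the leading factor by $\lambda$. This is a change of coordinates, so it suffices to treat $\varphi_\lambda$ for one $\lambda>0$. As $\lambda\to\infty$,
$$\log\varphi_\lambda=\lambda G+o(\lambda),\qquad G=-at^2+\sum_jb_j\psi_j(c_j)\mp ct.$$
The last summand comes from the leading factor, and absent factors are omitted.

Put $f_i=\partial_iG$, $\lambda_i=\lambda$ and $e_{ij}=0$, with one exception: for an extra factor, put $f_q=t\tanh(\eta_qt)$, $\lambda_q=1$ and $e_{qq}=\partial_qf_q$. Direct differentiation gives
$$\frac{\partial_i\varphi_\lambda}{\lambda_i\varphi_\lambda}\to f_i,\qquad 
\frac{\partial_i\partial_j\varphi_\lambda}{\lambda_i\lambda_j\varphi_\lambda}\to f_if_j+e_{ij}.\tag{4}$$

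For generic $\eta$, the function $G$ is injective on $T$. Also $1,f_1,\dots,f_q$ are independent on every set of $q+1$ points of $T$: those of $1,t,t^2$ that occur are independent there, and Lemma 2 adds the others. Hence, for $B\subset T$ with $|B|=q+2$, the functional
$$\gamma_B(f)=\det[1,f_1,\dots,f_q,f]_B=\sum_{t\in B}\gamma_tf(t)$$
has no zero coefficient. We claim that $\Gamma_B=(\gamma_B(f_if_j+e_{ij}))$ is generically nonsingular.

*Case I. There is no extra factor.* The bilinear form $(f,g)\mapsto\gamma_B(fg)$ is nondegenerate on $\mathbb R^B$. The orthogonal complement of $1$ is $\langle1,f_1,\dots,f_q\rangle$, so the radical of the form on this space is $\langle1\rangle$. Thus $\Gamma_B$ is nonsingular.

*Case II. There is an extra factor.* Fix generic values of the other parameters and let $\eta_q\to\infty$. Since $-t$ is one of the other $f_i$, a row and column operation replaces $f_q$ by
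$$h=f_q-t=-\frac{2t}{e^{2\eta_qt}+1}.$$
Let $t_1<t_2$ be the two smallest positive points of $B$. Put $\delta=|h(t_2)|$, and rescale $\gamma_B$ by $1/h(t_1)$.

The vector $h/h(t_1)$ tends to the indicator of $t_1$. So $\gamma_B$ converges, up to sign, to the functional of Case I for the set $B\setminus\{t_1\}$ and the term without its extra factor. Hence $\gamma_{t_2}$ has a nonzero limit, and the upper left $(q-1)\times(q-1)$ block of $\Gamma_B$ has a nonsingular limit.

From $\gamma_B(h)=0$ we get $\gamma_{t_1}h(t_1)=-\gamma_{t_2}h(t_2)+o(\delta)$. Therefore $\gamma_B(hf_i)=O(\delta)$ for $i<q$, and $\gamma_B(h^2)=o(\delta)$. Since $e_{qq}=-2th(1+o(1))$,
$$\gamma_B(h^2+e_{qq})=-2(t_2-t_1)\gamma_{t_2}h(t_2)+o(\delta).$$
This entry has exact order $\delta$, and the Schur complement differs from it by $O(\delta^2)$. So $\det\Gamma_B\neq0$ for large $\eta_q$, which proves the claim.

Now fix a generic $\eta$. By (4) and the Cauchy–Binet formula, the matrix $H$ for $\varphi_\lambda$ equals, after rescaling rows and columns,
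$$\sum_{|B|=q+2}\det A_B\,\Big(\prod_{t\in B}\varphi_\lambda(t)\Big)\,(\Gamma_B+o(1)).$$
The sets $B$ with $\det A_B\ne0$ are the bases of a matroid. The weights $G(t)$ are distinct, so by basis exchange exactly one basis maximizes $\sum_{t\in B}G(t)$. Its summand dominates exponentially. Hence $\det H\ne0$ for large $\lambda$.

For part 1, take $A$ onto $\mathbb R^{q+1}$ and expand $\det[A\varphi_\lambda,A\partial_1\varphi_\lambda,\dots,A\partial_q\varphi_\lambda]$ in the same way. The nonzero numbers $\det[1,f_1,\dots,f_q]_B$ replace $\Gamma_B$. ∎

Put $V_k=\langle\varphi_k,\partial_1\varphi_k,\dots,\partial_{q_k}\varphi_k\rangle$ and $V=\sum_kV_k$. The space $V$ is the image of $d\Phi$, and it does not depend on the weights. Call a model *nondegenerate* if the following hold generically.

- **(N1)** $\dim V=r$.
- **(N2)** For each $k$, some functional $\gamma$ vanishing on $V$ makes $(\gamma(\partial_i\partial_j\varphi_k))$ nonsingular.

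**Lemma 4.** *Every structure satisfies (N1) generically if $|T|\ge r$, and is nondegenerate if $|T|\ge r+1$.*

*Proof.* For (N1), add the terms one at a time using part 1 of Lemma 3. For (N2), apply part 2 with $U=\sum_{l\ne k}V_l$. The set where both conditions hold is open, and it has full measure by Fubini's theorem. ∎

In Lemmas 5–8 we shrink domains freely. The conclusions are asserted on some nonempty open subset.

**Lemma 5.** *Suppose that there is a correspondence between two nondegenerate models. Then $\hat m=m$. After reordering, $\hat\eta_k$ is a function of $\eta_k$ alone, this function is a diffeomorphism, and $\hat w_k\hat\varphi_k=w_k\varphi_k$ on $T$.*

*Proof.* We may assume that (N1) and (N2) hold on both sides. The differentials have the same image, so $V=\hat V$.

Move $\theta$ along a path on which only the weights change. The space $V$ stays fixed and contains $\partial_i\hat\varphi_l(\hat\eta_l)$. Differentiating along the path gives
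$$\sum_j\partial_i\partial_j\hat\varphi_l\;\dot{\hat\eta}_{lj}\in V\quad\text{for every }i.$$
By (N2), $\dot{\hat\eta}_l=0$. So $(\hat\eta_l)_l$ depends only on $(\eta_k)_k$, and the converse holds by symmetry.

Differentiating $\Phi=\hat\Phi$ in the weights now shows that the $\varphi_k$ and the $\hat\varphi_l$ span the same space $\Lambda$. Thus $\hat m=m$, and $\hat\varphi_l=\sum_k\alpha_{lk}\varphi_k$ with an invertible analytic matrix $(\alpha_{lk})$. Differentiation in the first coordinate of $\eta_k$ gives
$$\alpha_{lk}\,\partial_1\varphi_k\in\hat V_l+\Lambda.$$
By (N1), $\partial_1\varphi_k\notin\Lambda$, and two different spaces $\hat V_l+\Lambda$ meet only in $\Lambda$. So each column of $(\alpha_{lk})$ has just one nonzero entry. After reordering, $\hat\varphi_k=\alpha_{kk}\varphi_k$.

Differentiate this identity in $\eta_l$ for $l\neq k$. By (N1), $\hat\eta_k$ does not depend on $\eta_l$, and the same is true of the inverse map. Finally, independence of the $\varphi_k$ gives $w_k=\alpha_{kk}\hat w_k$. ∎

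In the next two lemmas, $E$ is one of $\langle1\rangle$, $\langle1,t\rangle$, $\langle1,t^2\rangle$, and $c\mapsto\hat c$ is an analytic diffeomorphism between intervals in $(0,\infty)$.

**Lemma 6.** *Let $|T|\ge\dim E+5$, and let $\psi,\hat\psi$ be curves from (3). Suppose that*
$$\hat\psi(\hat c)=\alpha(c)\psi(c)+P(c),\tag{5}$$
*where $\alpha\ne0$ and $P\in E$ are analytic. Then one of the following holds.*

- *Both curves are RQ, $\hat c=c$ and $\alpha=1$.*
- *Both are periodic, $\alpha=\pm1$, and $\hat c=|c+\Omega|$ for a constant $\Omega$ with $\cos\Omega t=\alpha$ on $T$.*

*Proof.* The space $E^+=E+t^2E$ has codimension at least 3. Put $z=\cos ct$, so that $z''=-t^2z$. We absorb the constants $-1$ of (3) into $P$. Primes denote $d/dc$ and dots denote $d/d\hat c$.

*Case I. Both curves are periodic.* Applying $d^2/d\hat c^2+t^2$ to (5) gives
$$\ddot\alpha z+(2\dot\alpha\dot c+\alpha\ddot c)z'+\alpha(\dot c^2-1)z''+\ddot P+t^2P=0.$$
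By Lemma 2, $z,z',z''$ are generically independent modulo $E^+$. Hence $\dot c=\pm1$, $\alpha$ is constant, and $\ddot P+t^2P=0$ on $T$. The last expression is a polynomial of degree at most 4 in $t$, so it vanishes identically. Comparing leading coefficients gives $P=0$.

Thus $\cos((c+\Omega)t)=\alpha\cos ct$ on an interval of $c$. This forces $\sin\Omega t=0$ and $\cos\Omega t=\alpha$.

*Case II. Both curves are RQ.* Fix $c$. The $t$-derivative of the difference of the two sides of (5) is a rational function. Its numerator has degree at most 3 if $\dim E=1$, and at most 5 otherwise. By Rolle's theorem it has at least $\dim E+4$ zeros, so it vanishes. Comparing poles gives $\hat c=c$ and $\alpha=1$.

*Case III. The types differ.* By symmetry, let $\hat\psi$ be RQ. Differentiate (5) and multiply by $1+\hat ct^2$. With $\beta_0=\dot\alpha$ and $\beta_1=\alpha\dot c\ne0$, we get
$$\beta_0z+\beta_1z'-\hat c\beta_0z''-\hat c\beta_1z'''\in E^+.\tag{6}$$
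By elimination, choose three functionals vanishing on $E^+$ whose supports have distinct largest points $s_1,s_2,s_3$. These points are positive, because the functionals annihilate $1$. Let $F_1(c),F_2(c),F_3(c)$ be their values at $z$.

Write $\sum_{j=0}^3D_j(c)\xi^j$ for the determinant with rows $(F_k,F_k',F_k'',F_k''')$, $k=1,2,3$, and $(1,\xi,\xi^2,\xi^3)$. Generically the first three rows are independent, and $(D_0,\dots,D_3)$ spans their kernel. By (6), $D_0D_3=D_1D_2$ on an interval, and hence for all complex $c$.

As $c\to-i\infty$, we have $F_k^{(j)}/F_k\to(is_k)^j$. So $\sum_jD_j\xi^j/D_3$ tends to $\prod_k(\xi-is_k)$. In the limit, $D_0D_3=D_1D_2$ becomes
$$(s_1+s_2)(s_1+s_3)(s_2+s_3)=0,$$
which is impossible. ∎

**Lemma 7.** *Let $|T|\ge5$. Let each of $\chi,\hat\chi$ be of the form $\log|\cos ct|$, or $\log M_\nu(ct)$ with $\nu\ne\frac12$. Suppose that*
$$\frac{d}{dc}\{\hat\chi(\hat c)-\chi(c)\}\in E,$$
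*where $E=\langle1,t\rangle$ is allowed only if both are of cosine type. Then one of the following holds.*

- *Both are Matérn, $\hat\nu=\nu$ and $\hat c=c$.*
- *Both are cosines, and $\hat c=|c+\Omega|$ for a constant $\Omega$ with $\Omega t\in\pi\mathbb Z$ on $T$.*

*Proof.* For a cosine, put $v=\chi'$ and $(\varepsilon,\mu)=(-1,0)$. For a Matérn factor, put $v=\chi'+(\frac12-\nu)/c$ and $(\varepsilon,\mu)=(1,\nu^2-\frac14)$. In both cases, by (2) or directly,
$$v'+v^2=\varepsilon t^2+\mu/c^2.\tag{7}$$
Define $\hat v(\hat c)$ in the same way. Put $\rho=d\hat c/dc$ and $s=\rho'/(2\rho)$. The hypothesis says that $Q=\rho\hat v-s-v$ lies in $E$.

By (7) for $\hat v$, the function $W=\rho\hat v-s$ satisfies $W'+W^2=\rho^2(\hat\varepsilon t^2+\hat\mu/\hat c^2)+s^2-s'$. Subtracting (7) gives $2Qv=N$, where
$$N=\kappa t^2+\zeta-Q'-Q^2,\qquad \kappa=\hat\varepsilon\rho^2-\varepsilon,\qquad \zeta=\frac{\hat\mu\rho^2}{\hat c^2}-\frac{\mu}{c^2}+s^2-s'.$$
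Differentiating $N=2Qv$ and using (7) eliminates $v$:
$$2(N'Q-NQ')+N^2=4Q^2(\varepsilon t^2+\mu/c^2)\quad\text{on }T.\tag{8}$$
Both sides have degree at most 4 in $t^2$ if $Q=q_0+q_1t^2$, and in $t$ if $Q=q_0+q_1t$. Since $|T|\ge5$, (8) is a polynomial identity.

In the first case, its top coefficient gives $q_1^4=0$. In the second case $\varepsilon=-1$, and it gives $(\kappa-q_1^2)^2=-4q_1^2$. So $q_1\equiv0$ in both cases. The coefficient of $t^4$ then gives $\kappa\equiv0$, and that of $t^2$ gives $q_0\equiv0$. Hence $Q=0$ and $\zeta=0$.

From $\kappa=0$, the two types agree, $\rho=\pm1$ and $s=0$. In the Matérn case, $\hat\mu/\hat c^2=\mu/c^2\ne0$. So $\hat c/c$ is a positive constant, which must be 1, and then $\hat\nu=\nu$. In the cosine case, $Q=0$ reads $t\tan((c+\Omega)t)=t\tan ct$, so $\Omega t\in\pi\mathbb Z$. ∎

**Lemma 8.** *Let $|T|\ge q+4$. Suppose that two terms satisfy $\hat\varphi(\hat\eta)=\alpha(\eta)\varphi(\eta)$ on $T$, where $\alpha>0$ and $\eta\mapsto\hat\eta$ is an analytic diffeomorphism. Then $\alpha=1$, the terms have the same types of factors, and $\eta\mapsto\hat\eta$ is a fixed equivalence.*

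*Proof.* We may assume that no cosine factor vanishes on $T$. Write
$$g=\log|\varphi|=\ell+\sum_{j\in J}b_j\psi_j(c_j)+\sum_{j\in I}\chi_j(c_j).$$
Here $\ell$ is $-at^2$ for an RBF factor, $-at$ for a Matérn factor with $\nu=\frac12$, and $0$ otherwise. The set $J$ indexes the periodic and RQ factors, and $I$ indexes the remaining ones. Put
$$E=\langle1,\ell\rangle,\qquad L=E+\langle\psi_j:j\in J\rangle,\qquad W=\langle1,\partial_1g,\dots,\partial_qg\rangle.$$
Let $n_j=b_j\psi_j''$ for $j\in J$, and $n_j=\chi_j''$ for $j\in I$. By Lemma 2 we may assume, for both terms, that $\dim W=q+1$ and that the $n_j$ are nonzero and pairwise independent modulo $W$.

*Step 1. Matching the parameters $c_j$.* Since $\hat g=g+\log\alpha$, we have $\hat W=W$. Comparing second differentials gives
$$\sum_jn_j\,(dc_j)^2\equiv\sum_j\hat n_j\,(d\hat c_j)^2\pmod W.$$
The radicals of these vector-valued quadratic forms are $\{dc=0\}$ and $\{d\hat c=0\}$. Hence the two sums have equal length, and $d\hat c=R\,dc$ with $R$ invertible.

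Choose functionals $\gamma,\tilde\gamma$ vanishing on $W$ such that all $\gamma(n_j)$ and $\gamma(\hat n_j)$ are nonzero and the ratios $\tilde\gamma(n_j)/\gamma(n_j)$ are distinct. Then $R$ conjugates the diagonal matrix of these ratios to the corresponding diagonal matrix for the $\hat n_j$. So $R$ has one nonzero entry in each row and column. After reordering, $\hat c_j$ is a function of $c_j$ alone.

*Step 2. The linear factor.* The space $L$ is spanned by $1$ and the derivatives of $g$ along $\{dc=0\}$. Hence $\hat L=L$, and the fixed space $\hat E$ lies in $L$ for all $c$ in an open set. By Lemma 2, a fixed vector outside $E$ is generically outside $L$. So $\hat E\subset E$, and by symmetry $\hat E=E$. Since $1,t,t^2$ are independent on $T$, $\hat\ell$ and $\ell$ have the same type.

*Step 3. Periodic and RQ factors.* For $l\in\hat J$, write $\hat\psi_l=P+\sum_{j\in J}\alpha_j\psi_j$ with $P\in E$. For $j\in J\setminus\{l\}$, differentiation in $c_j$ gives $\alpha_j\psi_j'\in L$, so $\alpha_j=0$. As $\hat\psi_l\notin E$, it follows that $l\in J$. By symmetry, $\hat J=J$.

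If $J$ is nonempty, then $|T|\ge q+4\ge\dim E+5$. Lemma 6 gives $\hat\psi_j\equiv\alpha_j\psi_j$ modulo $\langle1\rangle$, with constants $\alpha_j=\pm1$. Therefore
$$\sum_{j\in J}(\alpha_j\hat b_j-b_j)\psi_j+\sum_{j\in I}(\hat\chi_j-\chi_j)\in E.\tag{9}$$
For $j\in J$, differentiation in $c_j$ gives $(\alpha_j\hat b_j-b_j)\psi_j'\in L$, so $\alpha_j\hat b_j=b_j$. Positivity forces $\alpha_j=1$ and $\hat b_j=b_j$. By Lemma 6, these factors agree up to aliasing.

*Step 4. The remaining factors.* The first sum in (9) is now zero. Differentiate (9) in $c_j$ for $j\in I$ and apply Lemma 7. Its proviso holds, because a term with $E=\langle1,t\rangle$ has no second Matérn factor.

So the Matérn factors agree, and the cosine factors differ by the signs $\cos\Omega t$. All other factors and $\alpha$ are positive, so these signs are $+1$, which is aliasing. There remains $\hat\ell-\ell=\log\alpha$ on $T$. This gives $\hat\ell=\ell$ and $\alpha=1$. ∎

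We can now finish the proof of Theorem 1. There are countably many competing structures, so fix one with $\hat r\le r$. Both models are nondegenerate by Lemma 4. By Lemma 1, it suffices to show that a correspondence with connected domain sends every point to an equivalent one.

Lemma 5 matches the terms. Since $m\ge2$ and every term has at least two parameters, $|T|\ge r+1\ge q_k+4$ for each $k$. So Lemma 8 applies to every term. On an open subset, the correspondence is therefore an affine map consisting of a reordering and fixed aliasing shifts. By analyticity, it equals this map on its whole domain. ∎

*Proof of Corollary 1.* Delete the exceptional null set of each structure. If two remaining values give the same distribution, they are equivalent, by Theorem 1 applied to one with the larger number of parameters. Represent each class measurably by reducing its frequencies and sorting its factors and terms. Doob's theorem states that, in an identifiable i.i.d. model with standard Borel sample and parameter spaces, the posterior is consistent at prior-almost every parameter (Ghosal and van der Vaart, 2017, §6.2). This gives the claim. ∎

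### 3.2 Proof of Theorem 2

It suffices to match $K_\theta$ on $T$ using weights close to the true ones. An unknown noise variance then absorbs the change in $K_\theta(0)$.

If $|T|<r$, the rank of $d\Phi$ is generically constant and less than $r$. Part 1 follows from the constant rank theorem.

If $|T|=r$, then $d\Phi$ is generically invertible by Lemma 4, which gives local identifiability. Fix such a $\theta$ and one of its frequencies $c$. In that factor, replace $\cos ct$ by $\cos(ct+\vartheta_t)$, and call the resulting map $\Psi(\theta,\vartheta)$. By the implicit function theorem, for each small $\vartheta\in\mathbb R^T$ there is $\theta(\vartheta)$ near $\theta$ with $\Psi(\theta(\vartheta),\vartheta)=\Phi(\theta)$.

By Dirichlet's simultaneous approximation theorem, there are $\Omega_j\to\infty$ such that $\vartheta^{(j)}=(\Omega_jt)_{t\in T}$ tends to $0$ modulo $2\pi$. Add $\Omega_j$ to the chosen frequency of $\theta(\vartheta^{(j)})$. The resulting parameters all give $\Phi(\theta)$, and their frequencies are unbounded. When $T$ is incommensurable, equivalence is only relabeling, so they form infinitely many classes. ∎

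### 3.3 Proof of Theorem 3

The curve $\varphi_k(b)=\exp(b\psi_k)$ spans $S_k$. If $d(I)<2|I|$, the derivatives of $\Phi$ in the $2|I|$ parameters indexed by $I$ are everywhere dependent. The second assertion follows from the constant rank theorem.

For the first assertion, fix $l$. Put $d_l=3$, and $d_k=2$ for $k\ne l$. Rado's (1942) theorem states that there are independent subspaces $D_k\subset S_k$ of dimensions $d_k$ whenever $d(I)\ge\sum_{k\in I}d_k$ for all $I$. This condition holds by hypothesis.

By part 1 of Lemma 2, we can replace the $D_k$, one at a time, by $\langle\varphi_k,\dots,\varphi_k^{(d_k-1)}\rangle$ without losing independence. So generically $\dim V=2m$ and $\varphi_l''\notin V$. Hence model (1) is nondegenerate.

The proofs of Lemmas 1 and 5 use only analyticity and nondegeneracy, so they apply here. The identities $\hat w_k\hat\varphi_k=w_k\varphi_k$ extend analytically over the connected domain of each correspondence. ∎

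## 4. Numerical Examples

### 4.1 Models with unknown periods

Suppose that the periods and the noise variance are unknown. Theorem 1 gives the following sufficient values of $|X|$. For equally spaced data, $|X|$ is the number of observations.

| Model | Structure | $r$ | Sufficient $\lvert X\rvert$ |
|---|---|---|---|
| Trend and season | RBF + Periodic | 5 | 7 |
| Mauna Loa | two RBF + RQ + RBF × Periodic | 11 | 13 |
| Birthday, stationary part | two RBF + two RBF × Periodic | 12 | 14 |
| Spectral mixture | $m$ terms RBF × Cosine or Matérn × Cosine | $3m$ | $3m+2$ |

The six points $\{0,1,4,10,12,17\}$ have $|X|=16$, so they suffice for the first three models.

### 4.2 The birthday model with known periods

The lemmas also cover the birthday model with its periods fixed at $7$ and $365.25$. Here $r=10$. Take twelve consecutive days and an unknown noise variance, so that $T=\{1,\dots,11\}$. Write $\psi_p=\cos(2\pi t/p)-1$.

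On $T$, the function $\psi_{365.25}$ is strictly convex in $t^2$. So $1,t^2,\psi_{365.25}$ are independent on any three points, and the proof of Lemma 3 applies to the yearly term.

For the weekly term, let $U$ be the sum of the other three spaces $V_k$. By part 1 of Lemma 3, $U$ generically has rank 7 on $\{5,\dots,11\}$. Hence $\det A_B\ne0$ for $B=\{1,2,3,4\}$, and this basis dominates when $a$ is much larger than $b$. The successive slopes of $\psi_7$ against $t^2$ on $B$ are approximately
$$-0.282,\qquad-0.136,\qquad 0.$$
They increase strictly, so $1,t^2,\psi_7$ are independent on any three points of $B$. Thus $\Gamma_B$ is nonsingular, and the model is nondegenerate.

By Lemmas 1 and 5, the terms are determined almost everywhere, and matched terms have equally many parameters. The weekly and yearly terms cannot be exchanged. Otherwise $\psi_7$ would lie in $\langle1,t^2,\psi_{365.25}\rangle$, and since it takes the same value at $1$, $6$ and $8$, it would be constant. Twelve consecutive days therefore identify almost every parameter, up to the order of the two trends.

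### 4.3 Non-identifiable cases

Take the design $\{0,1,2\}$, the known period $2$, and a known noise variance. The RBF-periodic kernels
$$256\cdot2^{-t^2}+128\,(1/2)^{\sin^2(\pi t/2)}\qquad\text{and}\qquad 243\cdot3^{-t^2}+141\,(37/47)^{\sin^2(\pi t/2)}$$
both have the kernel matrix
$$\begin{pmatrix}384&192&144\\192&384&192\\144&192&384\end{pmatrix}.$$
This agrees with Theorem 3, since there are three distances and four parameters. The design satisfies the hypothesis of Theorem 1 of Kim and Lee (2021), so that statement needs a further condition. The four distances $0,q,mp-q,mp$ in its proof are not distinct when $q=mp/2$.

The words "almost every" cannot be removed from our Theorem 1. On an integer design of any size, a periodic factor with $c=2\pi$ has a kernel matrix that does not depend on $b$. Kim and Lee (2021) give an example of this kind.

## 5. Discussion

For sums of products of the standard stationary kernels, generic identifiability on a finite design comes down to comparing two integers. Fewer distances than parameters never suffice. One more distance than parameters always suffices, and it determines the structure as well. The geometry of the design matters only through aliasing, the exceptional null set, and the borderline case $|T|=r$.

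The results concern exact identifiability, and they do not bound the precision attainable from one realization. They do not cover parameters shared between terms, anisotropic kernels, or a Matérn smoothness that varies continuously. Some restriction on the products is also needed. Two exponential factors have a redundant parameter, and on an integer design two cosine factors have the extra symmetry $(c_1,c_2)\mapsto(\pi-c_1,\pi-c_2)$. Describing the exceptional set of Theorem 1 remains open.
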